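# Thompson Sampling for Mean-Variance Bandits without Tail Assumptions: Optimal Regret and Sharp Moment Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-variance multi-armed bandit (MAB) problem is well defined whenever the rewards have finite variance. Existing logarithmic regret bounds, including those of Zhu and Tan (2020) for Thompson Sampling, require bounded, Gaussian or sub-Gaussian rewards. We determine how far such assumptions can be relaxed. We prove a lower bound $C(\nu)\log n$ on the regret and attain it on every finite-variance instance, using a Thompson Sampling algorithm that knows no bound on any moment. Logarithmic regret in this generality is impossible for risk-neutral bandits.

The algorithm discards a few extreme observations, and we show exactly how many it must discard. With no trimming, four moments are necessary and sufficient. With $k$ observations trimmed from each side, the threshold is $2+2/(k+1)$ moments. Under finite variance alone, trimming of order $\log s$ out of $s$ observations gives the optimal regret, while any smaller order gives nearly linear regret on some instance.

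## 1 Introduction

In the MAB problem, a player repeatedly selects one of several unknown distributions and receives a draw from it. A player who dislikes fluctuations may score a distribution by the criterion of Markowitz (1952), namely $\rho$ times its mean minus its variance. Zhu and Tan (2020) observed that the algorithms then available for this criterion rested on restrictive assumptions, and they designed Thompson Sampling algorithms for Gaussian and Bernoulli arms. Their Remark 2 points to finite variance as the natural condition. We ask whether that condition suffices, and whether it suffices for Thompson Sampling.

For a risk-neutral player it does not. An unseen outcome of tiny probability can raise the mean of an arm by any amount, so logarithmic regret requires prior information about the tails. Risk aversion removes this obstacle. A small mass $w$ at distance $d$ from the mean changes the mean-variance by about $w(\sigma^2+\rho d-d^2)$, which is bounded above uniformly in $d$.

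Rare outcomes therefore cannot make an arm much better than it looks. Once observed, however, they can make the best arm look much worse than it is. This second effect determines what Thompson Sampling can achieve.

### 1.1 Related Work

Sani et al. (2012) formulated the problem for bounded rewards. Vakili and Zhao (2016) proved logarithmic regret when the squared rewards are sub-Gaussian, and a lower bound for one-parameter families. Hu et al. (2022) treated sub-Gaussian rewards. After Zhu and Tan (2020), Chang and Tan (2022) obtained the optimal number of suboptimal pulls on finite alphabets. The closest recent work is Chang (2026), which states asymptotic optimality of a Bayesian bootstrap for sub-Gaussian arms with bounded densities and leaves heavy tails and atoms open. The last two papers measure regret by a sum of gaps, which omits the variance created by mixing arms.

For risk-neutral bandits, Ashutosh et al. (2021) showed that consistency without tail information forces superlogarithmic regret; see also Genalti and Metelli (2026). Optimal constants are known under a given moment bound (Agrawal et al., 2021). They are also known for rewards with a given upper bound and a moment generating function that is finite near zero (Honda and Takemura, 2015).

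We use several existing ideas:

- Dirichlet reweighting with one optimistic atom is due to Riou and Honda (2020). Baudry et al. (2021a) applied it to CVaR, Baudry et al. (2021b) combined it with quantile truncation, and Baudry et al. (2023) adapted the atom to a moment constraint.
- Identity (1) below is an optimized certainty equivalent representation, in the spirit of Ben-Tal and Teboulle (2007).
- Our dual formula adapts that of Honda and Takemura (2015). Our change of measure is that of Lai and Robbins (1985) and Burnetas and Katehakis (1996).
- Our moment thresholds parallel those for complete convergence of sample means (Hsu and Robbins, 1947; Erdős, 1949) and of trimmed means (Hatori et al., 1979). Those results bound the probability of a large deviation. We must also bound how long the algorithm takes to recover from one.

### 1.2 Contributions

- **Optimal regret under finite variance alone:** We identify the optimal coefficient of $\log n$ and attain it with an algorithm whose only input is $\rho$ (Theorems 1 and 3). To our knowledge, even $O(\log n)$ regret was not known in this generality.
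- **Sharp limits for Thompson Sampling:** We construct instances on which insufficient trimming fails. They match our upper bounds in the moment threshold, in the regret exponent below that threshold, and in the order of trimming required (Theorem 2).
- **The price of dropping the Gaussian model:** Every consistent policy pays asymptotically at least $(\rho^2/4)\log n$ per suboptimal arm, and this is exact as $\rho\to\infty$. On Gaussian instances with small gaps, knowing the model gives no advantage to first order (Theorem 4).

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the results and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Problem formulation

Fix a risk tolerance $\rho\ge0$. For $2\le p<\infty$, let $\mathcal P_p$ be the set of distributions on $\mathbb R$ with finite $p$-th absolute moment. Let $\mathcal P_\infty$ be the set of compactly supported distributions. No bound on the moment or the support is given to the player.

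**Definition 1.** The *mean-variance* of a distribution $F$ with mean $\mu$ and variance $\sigma^2$ is $\mathrm{MV}(F)=\rho\mu-\sigma^2$.

Put $m(c)=\rho c-\rho^2/4$. Completing the square gives $m(c)-\mathbb E_F(X-c)^2=\mathrm{MV}(F)-(c-\mu-\rho/2)^2$. Hence

$$\mathrm{MV}(F)=\max_{c\in\mathbb R}\big\{m(c)-\mathbb E_F(X-c)^2\big\}.\tag{1}$$

Let $\mathcal E_p$ be the set of instances $\nu\in\mathcal P_p^K$ with a unique arm of largest mean-variance. In the analysis this arm is labelled 1. Arm $i$ has mean $\mu_i$, variance $\sigma_i^2$, mean-variance $\mathrm{MV}_i$, and i.i.d. rewards $X_{i,1},X_{i,2},\dots$, independent across arms. Write $\Delta_i=\mathrm{MV}_1-\mathrm{MV}_i$ and $\Gamma_i=\mu_1-\mu_i$.

In round $t$ the player pulls arm $A_t$ and receives its next reward, denoted $X_t$. Let $T_{i,n}$ be the number of pulls of arm $i$ in the first $n$ rounds.

**Definition 2** (Zhu and Tan, 2020). With $\bar X_n=\frac1n\sum_{t\le n}X_t$, the *expected regret* is

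$$R_n=n\,\mathrm{MV}_1-\mathbb E\sum_{t=1}^n\big[\rho X_t-(X_t-\bar X_n)^2\big].$$

A policy is *consistent on* $\mathcal E_p$ if $R_n=o(n^\varepsilon)$ for all $\varepsilon>0$ and all $\nu\in\mathcal E_p$. The regret is related to the pull counts as follows.

**Lemma 1.** For every policy and every $\eta>0$,

$$\sum_{i\ge2}\mathbb E[T_{i,n}\,\omega_{i,n}]-\Big(1+\frac1\eta\Big)\max_i\sigma_i^2\;\le\;R_n\;\le\;\sum_{i\ge2}(\Delta_i+\Gamma_i^2)\,\mathbb E[T_{i,n}],$$

where $\omega_{i,n}=\Delta_i+\Gamma_i^2-(1+\eta)\Gamma_i^2(1-T_{1,n}/n)$.

**Definition 3.** Let $\mathcal K(F,v)=\inf\{\mathrm{KL}(F\|H):H\in\mathcal P_2,\ \mathrm{MV}(H)>v\}$ and $\mathcal K_i=\mathcal K(\nu_i,\mathrm{MV}_1)$. The *complexity* of $\nu$ is

$$C(\nu)=\sum_{i\ge2}\frac{\Delta_i+\Gamma_i^2}{\mathcal K_i},$$

with the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

The risk-neutral analogue of $\mathcal K$ is identically zero. The next lemma shows that $C(\nu)$ is always finite.

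**Lemma 2.** If $F\in\mathcal P_p$ and $v>\mathrm{MV}(F)$, then

$$\mathcal K(F,v)=\inf_{c:\,m(c)>v}\ \sup_{0\le\lambda<1}\ \mathbb E_F\log\Big(1-\lambda+\lambda\frac{(X-c)^2}{m(c)-v}\Big)>0.$$

Restricting $H$ to $\mathcal P_p$ in Definition 3 does not change this value.

## 3 An algorithm for the finite-variance MAB

A *schedule* is a nondecreasing sequence of integers $k_s\ge0$ with $k_s=o(s)$. The default is $k_0=0$ and $k_s=\lfloor\log s\rfloor$.

> **Algorithm 1: Trimmed Thompson Sampling (TrimTS)**
>
> In round $t$, perform steps 1–5 independently for each arm $i$, with $s=T_{i,t-1}$.
>
> 1. If $s\le2k_s$, set $\theta_i=+\infty$ and skip steps 2–5.
> 2. Discard the $k_s$ smallest and $k_s$ largest of $X_{i,1},\dots,X_{i,s}$. Let $I$ index the rest.
> 3. Draw $(D_0,\dots,D_s)$ from $\mathrm{Dirichlet}(1,\dots,1)$ and put $w=\sum_{j\in I}D_j$.
> 4. Compute the mean $\tilde\mu$ and variance $\tilde\sigma^2$ of the retained rewards under the weights $D_j/w$.
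> 5. Set $\theta_i=\rho\tilde\mu-w\tilde\sigma^2+\dfrac{\rho^2(1-w)}{4w}$.
>
> Pull an arm with the largest $\theta_i$.

Maximizing a quadratic shows that

$$\theta_i=\max_{c}\Big\{m(c)-\sum_{j\in I}D_j(X_{i,j}-c)^2\Big\}.\tag{2}$$

By (1), this is the mean-variance of the reweighted sample after the unused mass $1-w$ is placed at its most favourable location. With $k_s\equiv0$, it is the mean-variance counterpart of the sampler of Riou and Honda (2020). Their extra atom sits at a known upper bound on the rewards. Here the variance penalty keeps the best location finite, so no bound is needed.

## 4 Regret analysis

For an integer $k\ge0$ and $2\le p<\infty$, define

$$\alpha(k,p)=1-(k+1)\Big(\frac p2-1\Big).$$

Thus $\alpha(k,p)\le0$ exactly when $p\ge2+2/(k+1)$.

### 4.1 Regret analysis for TrimTS

**Theorem 1.** For every $\rho\ge0$, TrimTS satisfies the following.

(a) If $\liminf_s k_s/\log s>0$, then $R_n/\log n\to C(\nu)$ for every $\nu\in\mathcal E_2$.

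(b) Suppose $k_s\ge k$ for all large $s$, and let $\nu\in\mathcal E_p$. If $\alpha(k,p)\le0$, then $R_n/\log n\to C(\nu)$. Otherwise $R_n=O(n^{\alpha(k,p)})$.

**Remark 1 (The assumption).** Part (a) covers the default schedule. It allows atoms, unknown location and scale, and arms with no moment beyond the second. Without finite variance, the criterion itself is no longer finite.

### 4.2 Regret analysis for insufficient trimming

**Theorem 2.** For every $\rho\ge0$, TrimTS satisfies the following.

(a) If $\liminf_s k_s/\log s=0$, there is a two-armed $\nu\in\mathcal E_2$ on which $R_n\ge n^{1-o(1)}$ along a subsequence.

(b) If $k_s\le k$ for all $s$ and $\alpha(k,p)>0$, there is a two-armed $\nu\in\mathcal E_p$ on which $R_n\ge n^{\alpha(k,p)-o(1)}$ along a subsequence.

In both cases the instance does not depend on $n$. Its means are zero, its variances are at most one, and $\Delta_2\ge1/2$.

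**Remark 2 (The thresholds).** On $\mathcal E_2$ there is no intermediate behaviour. Every schedule is either asymptotically optimal on all instances or has nearly linear regret on one of them.

Without trimming, logarithmic regret holds throughout $\mathcal E_p$ if and only if $p\ge4$. For $2\le p<4$, the worst regret exponent is exactly $2-p/2$. The proof of Theorem 2(b) with $k=0$ also applies when the weight $D_0$ is removed, which gives the bootstrap of Chang (2026). A logarithmic guarantee for that algorithm therefore cannot extend to $\mathcal E_p$ with $p<4$.

### 4.3 Comparisons with lower bounds

No other consistent policy improves on Theorem 1, even if the rewards are promised to have more moments.

**Theorem 3.** Let $2\le p\le\infty$. Every policy that is consistent on $\mathcal E_p$ satisfies, for every $\nu\in\mathcal E_p$,

$$\liminf_{n\to\infty}\frac{R_n}{\log n}\;\ge\;C(\nu)\;\ge\;\frac{(K-1)\rho^2}{4}.$$

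To compare with the Gaussian model, let $\mathcal K_{\mathcal N}$ be the infimum in Definition 3 restricted to Gaussian $H$.

**Theorem 4.**

(a) Fix finite-variance arms with a unique largest mean. Then $C(\nu)/\rho^2\to(K-1)/4$ as $\rho\to\infty$.

(b) Fix $\rho$ and $F=\mathcal N(\mu,\sigma^2)$ with $\sigma>0$, and put $v=\mathrm{MV}(F)+\Delta$. As $\Delta\downarrow0$,

$$\mathcal K(F,v)\sim\mathcal K_{\mathcal N}(F,v)\sim\frac{\Delta^2}{2\rho^2\sigma^2+4\sigma^4}.$$

**Remark 3 (Large risk tolerance).** The limit in (a) does not depend on the distributions or the gaps. For Gaussian arms, Zhu and Tan (2020, Remark 4) give a coefficient that is linear in $\rho$. By Theorem 3, once $\rho$ is large, a policy with that performance cannot be consistent on $\mathcal E_p$ for any finite $p$. The divergence of $C(\nu)/\rho$ quantifies how the risk-neutral impossibility reappears.

**Remark 4 (Small gaps).** By (b), on Gaussian instances with small gaps, TrimTS matches to first order the lower bound for a player who knows the model.

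Part (b) also shows that Theorem 3 of Zhu and Tan (2020) cannot hold as stated near ties. Take $\rho=1$, $\nu_1=\mathcal N(\frac12+\Delta,1)$ and $\nu_2=\mathcal N(0,\frac12)$. Their coefficient stays bounded as $\Delta\downarrow0$, because both the means and the variances stay apart. It is also finite when $\nu_2$ is replaced by a nearby Gaussian. Our proof of Theorem 3 uses consistency only at the instance and at its alternative. It therefore forces a coefficient of at least $(1-o(1))/(2\Delta^2)$.

### 4.4 Proof Sketch of Theorem 1

Fix $v<\mathrm{MV}_1$. Let $G_{is}$ be the probability that $\theta_i>v$ when arm $i$ has been pulled $s$ times, conditionally on its first $s$ rewards. We start from the same decomposition as Zhu and Tan, which goes back to Agrawal and Goyal (2013).

**Lemma 3** (Lattimore and Szepesvári, 2020, Theorem 36.2). For $i\ge2$,

$$\mathbb E[T_{i,n}]\le\sum_{s=0}^{n-1}\mathbb E\Big[\frac1{G_{1s}}-1\Big]+\sum_{s=0}^{n-1}\mathbb P\Big(G_{is}>\frac1n\Big)+1.\tag{3}$$

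By (2), both sums reduce to Dirichlet averages of nonnegative numbers. For $y\in[0,\infty)^s$, put

$$Q(y)=\mathbb P\Big(\sum_{j=1}^sD_jy_j<1\Big),\qquad\Psi_y(\lambda)=\prod_{j=1}^s(1-\lambda+\lambda y_j).$$

Lower bounds on such probabilities appear in Riou and Honda (2020), Tiapkin et al. (2022) and Baudry et al. (2023). We need one that is uniform in the size of the $y_j$.

**Lemma 4 (Anti-concentration).** For all $s\ge1$ and $y\in[0,\infty)^s$,

$$\frac1{Q(y)}\le200\,s\max_{0\le\lambda\le1}\Psi_y(\lambda).$$

The expectation of $\Psi_y(\lambda)$ involves only first moments of the $y_j$, which are second moments of the rewards. Under finite variance there is no spare moment with which to apply Hölder's inequality. We therefore estimate the bad events with the product kept inside the expectation. This gives the main lemma.

**Lemma 5 (The best arm).** The first sum in (3) is $O(1)$ in case (a) of Theorem 1, and in case (b) when $\alpha(k,p)\le0$. In case (b) with $0<\alpha(k,p)<1$, it is $O(n^{\alpha(k,p)})$.

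A compactness argument over the centre $c$ handles the second sum.

**Lemma 6 (The other arms).** For every schedule, every $i\ge2$ and every $0<\kappa<\mathcal K_i$, there is $v<\mathrm{MV}_1$ such that $\sum_s\mathbb P(G_{is}>e^{-\kappa s})<\infty$.

## 5 Conclusion

Finite variance is enough for asymptotically optimal learning in mean-variance bandits. Dirichlet Thompson Sampling needs four moments without trimming, and logarithmic trimming is exactly what reduces the requirement to two. These guarantees are asymptotic and hold instance by instance. We have not optimized the lower-order terms or studied empirical performance.

# Supplementary Material

## S-1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We have

$$\sum_t(X_t-\bar X_n)^2=\sum_t(X_t-\mu_1)^2-\frac1n\Big(\sum_t(X_t-\mu_1)\Big)^2.$$

A pull of arm $i$ gives $\rho X_t-(X_t-\mu_1)^2$ the conditional mean $\mathrm{MV}_1-\Delta_i-\Gamma_i^2$. As in Vakili and Zhao (2016, Lemma 2), it follows that

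$$R_n=\sum_{i\ge2}(\Delta_i+\Gamma_i^2)\,\mathbb E[T_{i,n}]-\frac1n\,\mathbb E\Big(\zeta_n-\sum_{i\ge2}T_{i,n}\Gamma_i\Big)^2,$$

where $\zeta_n=\sum_t(X_t-\mu_{A_t})$. This gives the upper bound.

For the lower bound, the martingale $\zeta_n$ satisfies $\mathbb E\zeta_n^2\le n\max_i\sigma_i^2$. By Cauchy–Schwarz, the last square is at most

$$(1+1/\eta)\,\zeta_n^2+(1+\eta)(n-T_{1,n})\sum_{i\ge2}T_{i,n}\Gamma_i^2.\qquad\square$$

**Proof of Lemma 2.** For $c$ with $m(c)>v$, write $Y=(X-c)^2/(m(c)-v)$, $h_\lambda=1-\lambda+\lambda Y$ and $\phi(\lambda)=\mathbb E_F\log h_\lambda$.

*The inequality $\ge$.* If $\mathrm{MV}(H)>v$, then (1) gives a $c$ with $m(c)>v$ and $\mathbb E_HY<1$. For every $\lambda\in[0,1)$, the Donsker–Varadhan inequality yields

$$\mathrm{KL}(F\|H)\ge\phi(\lambda)-\log\mathbb E_Hh_\lambda\ge\phi(\lambda).$$

*The inequality $\le$.* Fix $c$ with $m(c)>v$. By (1), $\phi'(0+)=\mathbb E_FY-1>0$. On $(0,1)$ we have $\lambda\phi'(\lambda)=1-\mathbb E_F[1/h_\lambda]$. There are two cases.

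- If $\phi'$ vanishes at some $\lambda\in(0,1)$, set $h=h_\lambda$. Then $\mathbb E_F[1/h]=1$, and hence $\mathbb E_F[Y/h]=1$.
- Otherwise $\phi'>0$ on $(0,1)$, and Fatou's lemma gives $\mathbb E_F[1/Y]\le1$. Set $h=Y$. Since $h_\lambda\ge\lambda Y$, we have $\mathbb E_F\log h\le\sup\phi$.

In either case, for $\eta\in(0,1)$,

$$H=(1-\eta)\big(h^{-1}F+(1-\mathbb E_F[1/h])\,\delta_c\big)+\eta\,\delta_c$$

is a probability measure with $\mathbb E_HY=1-\eta$. Hence $\mathrm{MV}(H)>v$. Since $1/h$ is bounded outside a compact set, $H\in\mathcal P_p$. Finally, $dF/dH\le h/(1-\eta)$ gives $\mathrm{KL}(F\|H)\le\sup\phi-\log(1-\eta)$. Let $\eta\downarrow0$.

*Positivity.* Suppose $\mathrm{KL}(F\|H_j)\to0$ and $\mathrm{MV}(H_j)>v$. By Pinsker's inequality, $H_j\to F$ in total variation. Choose $c_j$ with $\mathbb E_{H_j}(X-c_j)^2<m(c_j)-v$.

If $F([-A,A])>1/2$, the left side is eventually at least $(|c_j|-A)_+^2/2$. As $m$ is affine, $(c_j)$ is bounded, and we may assume $c_j\to c$. For every $B>0$,

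$$\mathbb E_F\min\{(X-c)^2,B\}=\lim_j\mathbb E_{H_j}\min\{(X-c_j)^2,B\}\le m(c)-v.$$

Letting $B\to\infty$ gives $\mathrm{MV}(F)\ge v$, a contradiction. $\square$

## S-2 Proof of Theorem 1

### S-2.1 Notations

Write $D_j=W_j/\sum_{l=0}^sW_l$ with independent standard exponentials $W_j$. With $y_0=0$,

$$Q(y)=\mathbb P(V<0),\qquad V=\sum_{j=0}^sW_j(y_j-1).$$

The function $Q$ is symmetric and nonincreasing in each coordinate. For $0\le\lambda<1$,

$$\mathbb Ee^{-\lambda V}=1/\Phi(\lambda),\qquad\Phi(\lambda):=(1-\lambda)\Psi_y(\lambda).\tag{S-1}$$

We use two standard facts about log-concave densities on $\mathbb R$.

- Their convolutions and their distribution functions are log-concave (Prékopa, 1973).
- Such a density puts mass at least $1/e$ on each side of its mean (Grünbaum's inequality; Lovász and Vempala, 2007, Lemma 5.4).

### S-2.2 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $\mathbb P_t$ denote probability given the history before round $t$, and put $g_j=G_{j,T_{j,t-1}}$. The samples of different arms are conditionally independent, so

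$$\mathbb P_t(A_t=i,\theta_i\le v)\le(1-g_1)\,\mathbb P_t\Big(\max_{j\ne1}\theta_j\le v\Big)\le\Big(\frac1{g_1}-1\Big)\mathbb P_t(A_t=1).$$

Also,

$$\mathbb P_t(A_t=i,\theta_i>v)\le\frac1n+\mathbf 1\{g_i>1/n\}\,\mathbb P_t(A_t=i).$$

Sum over $t$ and take expectations. Each arm is pulled at most once at each value of its count, which gives (3). $\square$

**Proof of Lemma 4.** The variable $V$ has a log-concave density. Let $\lambda$ maximize $\Phi$ on $[0,1]$. Since $\Phi(0)=1$ and $\Phi(1)=0$, we have $\lambda<1$. If $\lambda=0$, then $\mathbb EV=\Phi'(0)\le0$, so $Q(y)\ge1/e$ and the claim holds.

Suppose $\lambda>0$, and put

$$a_j=\frac{\lambda(y_j-1)}{1+\lambda(y_j-1)}<1.$$

Stationarity gives $\sum_{j=0}^sa_j=0$. Since $a_0<0$, it follows that $\sum_j|a_j|\le2s$.

Define $d\mathbb P_*=\Phi(\lambda)e^{-\lambda V}d\mathbb P$. Under $\mathbb P_*$, the $W_j$ are independent exponentials with rates $1+\lambda(y_j-1)$. Thus $\lambda V$ has a log-concave density, mean zero, and variance $\sum_ja_j^2\le4s^2$.

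Let $F_*$ be its distribution function. Then $1/e\le F_*(0)\le1-1/e$, and Chebyshev's inequality gives $F_*(4s)\ge3/4$. By concavity of $\log F_*$,

$$\log\frac{F_*(0)}{F_*(-1)}\ge\frac1{4s}\log\frac{F_*(4s)}{F_*(0)}\ge\frac1{4s}\log\frac{3/4}{1-1/e}\ge\frac1{24s}.$$

Hence $F_*(0)-F_*(-1)\ge e^{-1}(1-e^{-1/(24s)})\ge1/(25es)$. Therefore

$$Q(y)=\frac{\mathbb E_*[e^{\lambda V};V<0]}{\Phi(\lambda)}\ge\frac1{25e^2s\,\Phi(\lambda)}\ge\frac1{200\,s\,\Psi_y(\lambda)}.\qquad\square$$

### S-2.3 Bounding the first term of (3)

We prove Lemma 5. Put $c_1=\mu_1+\rho/2$ and

$$Y_j=\frac{(X_{1,j}-c_1)^2}{m(c_1)-v}.$$

The maximum in (1) is attained at $c_1$, so the denominator is positive and $a:=\mathbb EY_1<1$.

Let $\tilde Y$ be $Y=(Y_1,\dots,Y_s)$ with its $k_s$ largest entries replaced by zero. The $k_s$ rewards farthest from $c_1$ can be chosen among the $k_s$ smallest and $k_s$ largest. Taking $c=c_1$ in (2) therefore gives

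$$G_{1s}\ge Q(\tilde Y)\ge Q(Y).$$

By Lemma 4, $\mathbb E[1/G_{1s}]\le200s\,2^s$ for $s\ge1$. So it suffices to consider large $s$.

In case (b), decrease $p$ if necessary so that $\alpha:=\alpha(k,p)\in[0,1)$. Put $r=p/2>1$, so that $\mathbb EY_1^r<\infty$.

**Choice of constants.** Fix $a'\in(a,1)$ and $L=5/(1-a)$. Choose $u\in(0,1)$ so small that

$$a'<(1-u)^2\qquad\text{and}\qquad\gamma:=a'u-a(e^u-1)>0.$$

Choose $\delta>0$ with $\gamma/\delta\ge eL+3$ and $\delta\le u^2/8$. Define

$$\lambda_0=\frac{L\log s}s,\qquad M=\frac{\delta s}{\log s},\qquad N=\#\{j:Y_j>M\},\qquad S=\sum_jY_j\mathbf 1\{Y_j\le M\}.$$

Let $\ell=k_s$ in case (a). In case (b), let $\ell$ be the constant $\lceil2(L+4)/(r-1)\rceil$. The bad event is

$$B=\{S>a's\}\cup\{N>\ell\}.$$

**Step 1: the bad event contributes $O(s^{-2})$.** Let $Z=\prod_j(1+\lambda_0Y_j)$. Since $\Psi_Y(\lambda)\le Z$ for $\lambda\le\lambda_0$, Lemma 4 gives

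$$\frac1{G_{1s}}\le200s\Big(Z+\max_{\lambda_0\le\lambda\le1}\Psi_Y(\lambda)\Big).\tag{S-2}$$

Consider the grid $\lambda_0,\lambda_0+s^{-2},\dots$ in $[\lambda_0,1]$, which has at most $s^2$ points. If $\lambda'$ is the largest grid point not exceeding $\lambda$, then $\lambda\le(1+1/s)\lambda'$, and so $\Psi_Y(\lambda)\le e\Psi_Y(\lambda')$. Moreover,

$$\mathbb E\Psi_Y(\lambda')=(1-\lambda'(1-a))^s\le s^{-5}.$$

The maximum in (S-2) thus has expectation at most $es^{-3}$. It remains to show that $\mathbb E[Z;B]=O(s^{-3})$.

For $y\ge0$, convexity of the exponential gives

$$(1+\lambda_0y)\exp\Big(\frac{uy}M\mathbf 1\{y\le M\}\Big)\le1+\frac{(e^u-1)y}M+e\lambda_0y.$$

By independence,

$$\mathbb E[Z;S>a's]\le e^{-ua's/M}\,\mathbb E[Ze^{uS/M}]\le s^{eL-\gamma/\delta}\le s^{-3}.$$

Next let $\varepsilon_s=\mathbb E[Y_1;Y_1>M]$, which tends to zero. Note that $\mathbb P(Y_1>M)\le\varepsilon_s/M$. For any $z\ge1$,

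$$\mathbb E[Z;N>\ell]\le z^{-\ell}\,\mathbb E[Zz^N]\le z^{-\ell}\Big(1+\lambda_0+z\varepsilon_s\big(\tfrac1M+\lambda_0\big)\Big)^s\le z^{-\ell}s^{L+z\varepsilon_s(L+1/\delta)}.$$

We choose $z$ as follows.

- In case (a), $k_s\ge\tau\log s$ eventually, for some $\tau>0$. Take $z=e^{(L+4)/\tau}$.
- In case (b), $\varepsilon_s\le M^{1-r}\mathbb EY_1^r$. Take $z=s^{(r-1)/2}$.

In both cases $z\varepsilon_s\to0$ and $z^{-\ell}\le s^{-L-4}$, so the bound is $s^{-4+o(1)}$. Together with (S-2), this proves $\mathbb E[1/G_{1s};B]=O(s^{-2})$.

**Step 2: the good event.** Fix the rewards and suppose $B$ does not occur. Let $J=\{j:\tilde Y_j>M\}$. In case (a), $J$ is empty. In case (b), $|J|\le\ell$. With $\tilde Y_0=0$, put

$$V'=\sum_{j\in\{0,\dots,s\}\setminus J}W_j(\tilde Y_j-1).$$

Let $t=u/M$, and take $s$ so large that $t\le1/2$ and $|J|\le us/4$. Since $t\tilde Y_j\le u$ for $j\notin J$,

$$\mathbb E\exp\Big(\frac{tV'}{1-t}\Big)=\prod_{j\notin J}\frac{1-t}{1-t\tilde Y_j}\le\exp\Big(-t(s-|J|)+\frac{ta's}{1-u}\Big)\le e^{-3tus/4}.$$

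Markov's inequality gives

$$\mathbb P(V'\ge-us/4)\le e^{-tus/4}=s^{-u^2/(4\delta)}\le s^{-2}.$$

In case (a), this shows that $G_{1s}\ge1-s^{-2}$ off $B$. Combined with Step 1, it yields $\mathbb E[1/G_{1s}-1]=O(s^{-2})$, which completes that case.

**Step 3: the surviving outliers in case (b).** Put $\beta=u/(4\ell)$ and $\psi(y)=1/(e^{\beta s/y}-1)$, with $\psi(0)=0$. If $V'<-us/4$ and $W_jY_j\le\beta s$ for all $j\in J$, then $\sum_jD_j\tilde Y_j<1$. These events are independent given the rewards. Hence, off $B$,

$$\frac1{G_{1s}}\le\frac1{1-s^{-2}}\prod_{j\in J}(1+\psi(Y_j))\le\frac{\Pi}{1-s^{-2}},\qquad\Pi:=\prod_{j>k}(1+\psi_{(j)}),$$

where $\psi_{(1)}\ge\dots\ge\psi_{(s)}$ are the ordered values of $\psi(Y_j)$. With Step 1, this gives

$$\mathbb E[1/G_{1s}-1]\le2\,\mathbb E[\Pi-1]+O(s^{-2}).$$

Telescoping gives $\Pi-1=\sum_{j>k}\psi_{(j)}\prod_{l>j}(1+\psi_{(l)})$. For $j>k$, the value $\psi_{(j)}$ is at most the geometric mean of $\psi_{(1)},\dots,\psi_{(k)},\psi_{(j)}$. Summing over all subsets $A\subseteq\{1,\dots,s\}$ of size $k+1$, we obtain

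$$\Pi-1\le\sum_{|A|=k+1}\ \prod_{l\in A}\psi(Y_l)^{1/(k+1)}\prod_{l\notin A}(1+\psi(Y_l)).$$

Since $\psi(y)\le y/(\beta s)$, we have $(1+\mathbb E\psi(Y_1))^s\le e^{1/\beta}$. Therefore

$$\mathbb E[\Pi-1]\le e^{1/\beta}s^{\alpha-1}b_s^{k+1},\qquad b_s:=s^r\,\mathbb E\big[\psi(Y_1)^{1/(k+1)}\big].$$

Let $f(x)=x^r(e^x-1)^{-1/(k+1)}$, which is bounded on $(0,\infty)$. Then

$$b_s=\beta^{-r}\,\mathbb E\big[Y_1^r\,f(\beta s/Y_1);\,Y_1>0\big],$$

so $(b_s)$ is bounded. If $\alpha>0$, summing over $s<n$ gives $O(n^\alpha)$.

If $\alpha=0$, then $r=1+1/(k+1)$ and $f(x)\le C\min\{x,1/x\}$ for some constant $C$. For every $x>0$,

$$\sum_{s\ge1}\frac{\min\{xs,1/(xs)\}}s\le3.$$

Hence $\sum_sb_s/s<\infty$. As $(b_s)$ is bounded, $\sum_sb_s^{k+1}/s<\infty$ as well. $\square$

### S-2.4 Bounding the second term of (3)

We prove Lemma 6. Write $v^*=\mathrm{MV}_1$. Call a pair $(\lambda,g)$ a *witness* if $\lambda\in[0,1)$, the function $g\ge0$ is bounded and measurable, and

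$$\mathbb E_{\nu_i}\log(1-\lambda+\lambda g(X))>\kappa.$$

**Claim.** There are $v<v^*$ and finitely many witnesses such that, for every $c$ with $m(c)>v$, one of them satisfies

$$g(x)\le\frac{(x-c)^2}{m(c)-v}\qquad\text{for all }x.\tag{S-3}$$

*Proof.* For large $A$, the pair $(\frac12,\,A\mathbf 1\{|x|\le A\})$ is a witness. Since $m$ is affine, it satisfies (S-3) for all $v\ge v^*-1$ once $|c|$ exceeds some $c_{\max}$.

For $|c_0|\le c_{\max}$ and $\varepsilon\in(0,1)$, define

$$g_\varepsilon(x)=\min\Big\{\frac1\varepsilon,\ \frac{(|x-c_0|-\varepsilon)_+^2}{(m(c_0)-v^*)_++(1+\rho)\varepsilon}\Big\}.$$

This function satisfies (S-3) whenever $|c-c_0|<\varepsilon$ and $v^*-\varepsilon\le v<m(c)$. It increases as $\varepsilon\downarrow0$. There are three cases.

- If $m(c_0)>v^*$, its limit is $(x-c_0)^2/(m(c_0)-v^*)$. By Lemma 2 and monotone convergence, $(\lambda,g_\varepsilon)$ is a witness for some $\lambda$ and $\varepsilon$.
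- If $m(c_0)=v^*$, its limit is infinite for $x\ne c_0$. We have $\nu_i\ne\delta_{c_0}$, since otherwise (1) would give $\mathrm{MV}_i\ge v^*$. So $(\frac12,g_\varepsilon)$ is a witness for small $\varepsilon$.
- If $m(c_0)<v^*$, then for small $\varepsilon$ no $c$ within $\varepsilon$ of $c_0$ has $m(c)>v^*-\varepsilon$. No witness is needed.

Cover $[-c_{\max},c_{\max}]$ by finitely many of the resulting intervals $(c_0-\varepsilon,c_0+\varepsilon)$. Take $v$ to be $v^*$ minus their smallest radius. This proves the claim.

Now let $s>2k_s$. If $\theta_i>v$, then (2) and (S-3) give $\sum_{j\in I}D_jg(X_{i,j})<1$ for one of the witnesses. Apply Markov's inequality and (S-1), with $y_j=g(X_{i,j})$ on $I$ and $y_j=0$ elsewhere. Since the witnesses are bounded, there is a constant $C$ such that

$$G_{is}\le C^{2k_s+1}\sum_{(\lambda,g)}\exp\Big(-\sum_{j=1}^s\log(1-\lambda+\lambda g(X_{i,j}))\Big).$$

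For each witness, the logarithms are i.i.d. and bounded, with mean strictly above $\kappa$. Since $k_s=o(s)$, Hoeffding's inequality shows that $\mathbb P(G_{is}>e^{-\kappa s})$ decays exponentially in $s$. $\square$

### S-2.5 Combining the bounds

Fix $i\ge2$ and $0<\kappa<\mathcal K_i$, and take $v$ from Lemma 6. The second sum in (3) is then at most $\kappa^{-1}\log n+O(1)$.

When the first sum is $O(1)$, apply Lemma 1 and let $\kappa\uparrow\mathcal K_i$ for each arm. This gives $\limsup_nR_n/\log n\le C(\nu)<\infty$. In particular, TrimTS is consistent on the class in question, and Theorem 3 supplies the matching lower limit.

For $0<\alpha(k,p)<1$, Lemmas 1 and 5 give $R_n=O(n^{\alpha(k,p)})$. For $\alpha(k,p)=1$, the bound $R_n=O(n)$ follows from Lemma 1 alone. $\square$

## S-3 Proof of Theorem 2

**The instance.** In case (a), set $p=2$. Let $\nu_2$ be uniform on $\{-1,1\}$. Its Thompson sample always satisfies $\theta_2\ge-\rho-1$. For numbers $1\le x_1<x_2<\cdots$ chosen below, put $q_j=2^{-j-7}x_j^{-p}$ and

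$$\nu_1=\Big(1-2\sum_{j\ge1}q_j\Big)\delta_0+\sum_{j\ge1}q_j(\delta_{x_j}+\delta_{-x_j}).$$

Under $\nu_1$ we have $\mathbb E|X|^p=1/64$. Hence $\sigma_1^2\le1/64$ and $\mathbb P(X\ne0)\le1/64$. Thus $\Gamma_2=0$ and $\Delta_2\ge1/2$, and Lemma 1 with $\eta=1$ gives

$$R_n\ge\tfrac12\,\mathbb E[T_{2,n}]-2.\tag{S-4}$$

Let $A=12(\rho^2+\rho+2)$. We will choose horizons $n_j$ and integers $b_j\ge1$, and set

$$x_j^2=An_j/b_j,\qquad d_j=k_{n_j}+b_j.$$

Our choices will satisfy $d_j\le n_j/64$ for large $j$. Fix such a $j$ and drop the subscript. Let $\mathcal A$ be the event that both of the following hold for arm 1:

- at least $d$ of its first $\lceil n/2\rceil$ rewards equal $x$;
- at most $n/32$ of its first $n$ rewards are nonzero.

**On $\mathcal A$, the best arm often loses.** Fix all rewards, assume $\mathcal A$ occurs, and let $n/2\le s\le n$. The $k_s$ smallest of the first $s$ rewards are nonpositive, and $k_s\le k_n$. So at least $b$ copies of $x$ survive trimming.

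At most $1+2k_s+n/32\le s/8$ indices in $\{0,\dots,s\}$ are not retained zeros. By Markov's inequality, their total weight is at most $1/2$ with probability at least $3/4$.

Let $w'$ be the total weight of $b$ surviving copies of $x$. It is distributed as the $b$-th smallest of $s$ independent uniform variables. Hence

$$\mathbb P\Big(w'\le\frac b{4n}\Big)=\mathbb P\Big(\mathrm{Bin}\big(s,\tfrac b{4n}\big)\ge b\Big)\le\frac14.$$

With probability at least $1/2$, therefore, the retained zeros have weight at least $1/2$ and $b/(4n)\le w'\le1/2$. In that event, (2) gives

$$\theta_1\le\max_c\Big\{\rho c-\frac{c^2}4\Big\}-\min_c\Big\{\frac{c^2}4+w'(x-c)^2\Big\}=\rho^2-\frac{w'x^2}{1+4w'}\le\rho^2-\frac A{12}<\theta_2.$$

So in each round $t\le n$ with $T_{1,t-1}\ge n/2$, arm 2 is pulled with conditional probability at least $1/2$. There are at least $\lfloor n/2\rfloor-T_{2,n}$ such rounds. It follows that

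$$\mathbb E[T_{2,n}\mid\mathcal A]\ge\tfrac13\lfloor n/2\rfloor\ge n/8.\tag{S-5}$$

**The probability of $\mathcal A$.** We have $nq\le n/x^2=b/A\le d/2$, so $(1-q)^n\ge e^{-d}$. Using one binomial term for the first condition and Hoeffding's inequality for the second,

$$\mathbb P(\mathcal A)\ge\binom{\lceil n/2\rceil}dq^de^{-d}-e^{-n/2048}\ge\Big(\frac{nq}{2ed}\Big)^d-e^{-n/2048}.\tag{S-6}$$

**Case (a).** Choose $n_j$ with $k_{n_j}+1\le j^{-2}\log n_j$, and put $b_j=k_{n_j}+1$. Let $n_j$ grow fast enough that $x_j$ is increasing. Then $d_j\le2b_j$ and

$$\frac{n_jq_j}{2ed_j}\ge\frac{2^{-j-9}}{eA}.$$

The first term on the right of (S-6) is therefore at least $\exp(-O(jb_j))=n_j^{-O(1/j)}$.

**Case (b).** Take $n_j=2^{j^2}$ and $b_j=1$. Then $d_j\le k+1$ and $n_jq_j=n_j^{1-p/2-o(1)}$. The first term on the right of (S-6) is at least $n_j^{-(k+1)(p/2-1)-o(1)}$.

In each case, (S-4), (S-5) and (S-6) give the stated bound along $(n_j)$. $\square$

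## S-4 Proof of Theorem 3

On any instance, choose $\eta$ in Lemma 1 so that $\eta\Gamma_i^2\le\Delta_i/2$ for all $i\ge2$. Then $\omega_{i,n}\ge\Delta_i/2$. Consistency therefore implies that the expected number of suboptimal pulls is $o(n^\varepsilon)$ for every $\varepsilon>0$. In particular, $\omega_{i,n}\to\Delta_i+\Gamma_i^2$ in probability.

Fix $i\ge2$ with $\mathcal K_i<\infty$. Take $H\in\mathcal P_p$ with $\mathrm{MV}(H)>\mathrm{MV}_1$ and $\kappa:=\mathrm{KL}(\nu_i\|H)<\infty$. Let $\mathbb P'$ refer to the instance with $\nu_i$ replaced by $H$, in which arm $i$ is the unique best arm. For $\varepsilon\in(0,1/2)$, put

$$u=\frac{(1-2\varepsilon)\log n}\kappa,\qquad\Lambda_s=\sum_{j\le s}\log\frac{d\nu_i}{dH}(X_{i,j}).$$

The strong law of large numbers gives $\mathbb P(\max_{s\le u}\Lambda_s>(1-\varepsilon)\log n)\to0$. A change of measure and Markov's inequality then give

$$\mathbb P(T_{i,n}\le u)\le o(1)+n^{1-\varepsilon}\,\mathbb P'(T_{i,n}\le u)\le o(1)+n^{1-\varepsilon}\,\frac{\mathbb E'[n-T_{i,n}]}{n-u}\to0.$$

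Since $\omega_{i,n}\ge0$, we obtain

$$\mathbb E[T_{i,n}\omega_{i,n}]\ge(1-o(1))\,u\,(\Delta_i+\Gamma_i^2).$$

By Lemma 2, $\kappa$ can be taken arbitrarily close to $\mathcal K_i$. Arms with $\mathcal K_i=\infty$ contribute nonnegative terms to Lemma 1. Summing over $i$ and letting $\varepsilon\downarrow0$ proves the first inequality.

For the second inequality, assume $\rho>0$. Let $H=(1-w)\nu_i+w\delta_x$ with $x=\mu_i+\rho/(2(1-w))$. Then

$$\mathrm{MV}(H)=\mathrm{MV}_i+w\sigma_i^2+\frac{\rho^2}4\cdot\frac w{1-w},\qquad\mathrm{KL}(\nu_i\|H)\le-\log(1-w)\le\frac w{1-w}.$$

Letting $w/(1-w)\downarrow4\Delta_i/\rho^2$ gives $\mathcal K_i\le4\Delta_i/\rho^2$. Each term of $C(\nu)$ is thus at least $\rho^2/4$. $\square$

## S-5 Proof of Theorem 4

Both parts use the elementary inequality

$$\log(1+\lambda z)\ge\lambda z-\frac{\lambda^2z^2}{2(1-\lambda)}\qquad(z\ge-1,\ 0\le\lambda<1).\tag{S-7}$$

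As before, $Y=(X-c)^2/(m(c)-v)$, where $m(c)>v$.

**Part (a).** For large $\rho$, the best arm is the one with the largest mean. Fix $i\ge2$, so that $\Gamma_i>0$, and take $v=\mathrm{MV}_1$. With $d=c-\mu_i$,

$$m(c)-v=\rho(d-d_0),\qquad d_0=\frac\rho4+\Gamma_i-\frac{\sigma_1^2}\rho\ge\frac\rho4.$$

For $d>d_0$ we have $d^2/(\rho(d-d_0))\ge4d_0/\rho=:r_0^2$. Hence

$$\sqrt Y\ge1+Z,\qquad Z:=r_0\Big|1-\frac{X-\mu_i}d\Big|-1.$$

Under $\nu_i$, uniformly in $c$,

$$\mathbb EZ\ge r_0-1=\frac{2\Gamma_i}\rho+O(\rho^{-2}),\qquad\mathbb EZ^2\le2(r_0-1)^2+\frac{2r_0^2\sigma_i^2}{d^2}=O(\rho^{-2}).$$

By convexity, $1-\lambda+\lambda Y\ge(1+\lambda Z)^2$. Lemma 2 and (S-7) therefore give $\mathcal K_i\ge4\lambda\Gamma_i/\rho-O(\rho^{-2})$ for each fixed $\lambda<1$. Since $\Delta_i+\Gamma_i^2\sim\rho\Gamma_i$, we conclude that $\limsup_{\rho\to\infty}C(\nu)/\rho^2\le(K-1)/4$. Theorem 3 gives the reverse inequality.

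**Part (b).** Let $\Sigma=\rho^2\sigma^2+2\sigma^4$. The Gaussian $H_t=\mathcal N(\mu+t\rho\sigma^2,\ \sigma^2-2t\sigma^4)$ satisfies $\mathrm{MV}(H_t)=\mathrm{MV}(F)+t\Sigma$, and $\mathrm{KL}(F\|H_t)\sim t^2\Sigma/2$ as $t\to0$. Hence

$$\mathcal K\le\mathcal K_{\mathcal N}\le(1+o(1))\,\frac{\Delta^2}{2\Sigma}.$$

For the reverse inequality, put $\xi=c-\mu-\rho/2$, $q=\mathbb E(X-c)^2$ and $U=(X-c)^2/q$. Then $\mathbb EU=1$ and

$$q=\sigma^2+(\xi+\rho/2)^2,\qquad\operatorname{Var}U=\frac{2\sigma^4+4\sigma^2(\xi+\rho/2)^2}{q^2}\le2.$$

Since $m(c)-v=q-\Delta-\xi^2$, we have $Y\ge(1+\delta)U$ whenever $0\le\delta\le(\Delta+\xi^2)/q$. If $\operatorname{Var}U\le\omega$ for a fixed $\omega>0$, then (S-7) with $\lambda=\delta/\omega$ gives

$$\sup_\lambda\mathbb E\log(1-\lambda+\lambda Y)\ge(1-o(1))\,\frac{\delta^2}{2\omega}\qquad(\delta\to0),\tag{S-8}$$

where the error term depends only on $\delta$ and $\omega$.

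Fix $\varepsilon>0$. On $|\xi|\ge\varepsilon$, the ratio $\xi^2/q$ is bounded away from zero. There we use (S-8) with $\omega=2$ and a fixed small $\delta$, which gives a positive bound independent of $\Delta$.

On $|\xi|<\varepsilon$, let $\bar q$ and $\omega$ be the suprema of $q$ and $\operatorname{Var}U$, and take $\delta=\Delta/\bar q$. Lemma 2 now yields

$$\liminf_{\Delta\downarrow0}\frac{\mathcal K(F,v)}{\Delta^2}\ge\frac1{2\bar q^2\omega}.$$

Finally, $\bar q^2\omega\to\Sigma$ as $\varepsilon\downarrow0$. $\square$
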